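# FROM SUBGROUP RANK TO IDENTIFIED PRIMITIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that observes only the end-to-end behavior of its training programs can be certain of all other programs only if those observations determine the primitives. We characterize the sets of programs that generically do so. Regard programs on $k$ primitives as elements of the free group of rank $k$. Their terminal labels identify almost every tuple of stochastic kernels, in all sufficiently large dimensions, if and only if every proper subgroup containing the programs has rank greater than $k$. The same criterion governs generic complex and unitary operators, up to unavoidable scalars. Uniqueness is global, and the criterion is decidable in deterministic polynomial time. Consequently, on a curriculum meeting the criterion, fitting terminal labels and then projecting recovers any sufficiently large finite-state machine observed through generic transition noise.

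## 1 INTRODUCTION

Let $a$ and $b$ be unknown operations on a state distribution. Observing $aa$ and $bb$ from every initial state can leave a choice of square roots. Adding $aabb$, $bbaa$, or any further concatenation removes none of that choice. Adding the single program $abab$ generically removes all of it. The number and length of the training programs therefore do not determine whether the primitives are identified.

Anonymous (2027) distinguishes identification from recovery and execution, and settles identification for one training design. Two families of permutations composed in one order leave an arbitrary internal relabeling, and observing both orders reduces it to a centralizer. The argument solves length-two equations by substitution. For general programs each primitive occurs many times, and no substitution isolates it. This leaves the underlying question open: **which training programs identify the primitives?**

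We answer it for generic stochastic, linear, and unitary primitives of large dimension. There is a natural suspect for failure: the programs might all be expressible through at most $k$ macros from which the $k$ primitives cannot be rebuilt by composition and inversion. We prove that this always causes failure and that nothing else does.

Neither direction follows from counting parameters. With exactly $k$ macros there are as many equations as unknowns, and a second solution must be produced topologically. When no such macros exist, a Jacobian computation could exclude only nearby solutions. We exclude distant ones by showing that any competing solution is, up to small rank, a noncommutative rational function of the true primitives. We then show that this function is a scalar multiple of a word, and that the word is the original letter.

## 2 The Combinatorial Object: Programs and Their Subgroup

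Let $\mathcal A$ be an alphabet of $k\ge2$ letters and $F$ the free group on $\mathcal A$. A *curriculum* is a finite set $W\subset F$. Write $H=\langle W\rangle$, and let $\ell\ge1$ bound the lengths of its words. The rank of a subgroup is its minimal number of generators. The **rank condition** is

$$H\le M\lneq F\quad\Longrightarrow\quad \operatorname{rank}M>k. \tag{1}$$

A *system* on $V=\mathbb C^d$ is a homomorphism $\varphi:F\to \mathrm{GL}_d(\mathbb C)$, that is, a tuple of $k$ invertible matrices. Its *terminal labels* are $r(\varphi)=(\varphi(w))_{w\in W}$. A *competitor* is a system $\psi$ with $r(\psi)=r(\varphi)$, equivalently $\psi|_H=\varphi|_H$. *Generic* means outside a proper Zariski-closed set.

Stochastic matrices act on column distributions, so their labels record the terminal distribution of each program from each state. Let $G_d$ be the group of invertible complex matrices with unit column sums. For programs without inverse letters, requiring competitors to be invertible loses nothing: under (1) every letter occurs in a program, and that program has an invertible label.

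Let $\mathcal X_H$ be the group of characters $\chi:F\to\mathbb C^\times$ that are trivial on $H$. Each $\chi\varphi$ with $\chi\in\mathcal X_H$ is a competitor. We call $\varphi$ *identified up to scalars* if there are no others.

Asking for identification of every system leads only to the trivial criterion.

**Proposition 1 (Worst-case identification).** *A curriculum identifies every finite permutation system iff $H=F$.*

*Proof.* Suppose $H\ne F$. By Hall (1949), $H$ lies in a proper subgroup $M_1$ of finite index. Let $F$ act on $F/M_1$ and on one additional fixed point. The transposition of that point with the coset $M_1$ commutes with $H$ but not with $F$. Conjugating by it gives a different system with the same labels. The converse is immediate. □

## 3 What a curriculum identifies

**Theorem 2 (Rank criterion for identification).** *For every curriculum $W$, the following are equivalent.*

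*(a) The rank condition (1) holds.*

*(b) For all sufficiently large $d$, a generic system in $\mathrm{GL}_d(\mathbb C)$ is identified up to scalars.*

*(c) For all sufficiently large $d$, Haar-almost every unitary system is identified up to scalars among unitary systems.*

*(d) For all sufficiently large $d$, Lebesgue-almost every tuple of $d\times d$ stochastic matrices is the only stochastic system with its terminal labels.*

The dimension threshold depends only on $W$. Only the true system is assumed generic; competitors are arbitrary.

**Theorem 3 (Polynomial-time curriculum audit).** *The rank condition is decidable in deterministic time polynomial in $k$ and the total length of $W$.*

**Corollary 4 (Exact execution from terminal labels).** *Assume (1) and let $d$ be sufficiently large. Let $\tau_a$ be the zero-one matrices of an arbitrary deterministic machine on $d$ states. Put $P_a=(1-\eta)\tau_a+\eta N_a$, where $0<\eta<1/2$ and the stochastic matrices $(N_a)$ have a joint density. Almost surely, every stochastic system matching the terminal labels of $P$ has column-wise argmax $\tau$. Its projection executes every finite word exactly.*

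*Proof.* The tuple $P$ has a density, so by theorem 2(d) it is almost surely the only match. Each of its columns gives the true successor probability above $1/2$. □

Table 1: **The criterion on four curricula.** In the first two rows the alphabet is partitioned into nonempty families $\{a_s\}$ and $\{b_t\}$.

| Curriculum | Rank condition |
|---|---|
| All $b_ta_s$ | Fails |
| All $b_ta_s$ and $a_sb_t$ | Holds iff $k\ge3$ |
| Any $k$ words that are not a basis of $F$ | Fails |
| $a_1^N,\dots,a_k^N,(a_1\cdots a_k)^N$, for $N\ge1$ | Holds |

To check the table, it suffices to inspect folded quotients of the graph of $H$ (section A.2). In the first row $H$ has rank $k-1$. In the second, the graph has three vertices and rank $2k-2$, and its only other folded quotient with more than one vertex has rank $2k-1$. In the last, a folded quotient of rank at most $k$ must consist of the $k$ single-letter cycles, meeting only at the base point. Reading the final word forces each cycle to be a loop.

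## 4 What makes the solution unique

Assume (1) throughout this section. Constants depend only on $W$ and $k$.

### 4.1 Low-rank changes in labels come from low-rank changes in primitives

For representations $\varphi$ on $V$ and $\rho$ on $V'$, let $F$ act on $\operatorname{Hom}(V',V)$ by $g\cdot Z=\varphi(g)Z\rho(g)^{-1}$. A *cocycle* is a map $c$ satisfying $c(gh)=c(g)+g\cdot c(h)$. Its values on $\mathcal A$ may be prescribed freely. When $\rho=\varphi$ we call it a $\varphi$-*cocycle*. These are the tangent vectors to the space of systems, through $c(g)=\dot\varphi(g)\varphi(g)^{-1}$. For a finite set $B\subset F$, put

$$|c|_B=\max_{g\in B}\operatorname{rank}c(g).$$

**Proposition 5 (Rank rigidity).** *There are $\varepsilon,C>0$ such that the following hold for all large $d$ and generic $\varphi$.*

*(i) For every finite-dimensional $\rho$, every cocycle into $\operatorname{Hom}(V',V)$ with $|c|_{\mathcal A}\le\varepsilon d$ satisfies $|c|_{\mathcal A}\le C|c|_W$. This also holds for generic $\varphi$ with values in $G_d$.*

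*(ii) Let $c$ be a $\varphi$-cocycle such that each $c(w)$, $w\in W$, differs from a scalar matrix by rank at most $L\le\varepsilon d$. Then $c=\lambda I+c'$, where $\lambda\in\operatorname{Hom}(F,\mathbb C)$ and $|c'|_{\mathcal A}\le CL$.*

The proof is in sections A.2–A.4. This is an infinitesimal statement. The next lemma lets us apply it to distant competitors.

**Lemma 6 (Competitors share a tangent space).** *For large $d$ and generic $\varphi$, every competitor $\psi$ satisfies (i) and (ii) of proposition 5, and every $\varphi$-cocycle agrees on $H$ with some $\psi$-cocycle.*

*Proof.* Both properties are invariant under multiplication by characters, so they hold on a dense open set $\mathcal O$ with the same invariance. Put $z=\dim\mathcal X_H$. By (ii) with $L=0$, the kernel of the differential of $r$ has dimension $z$ throughout $\mathcal O$. Hence the closure $\mathcal Y$ of the image of $r$ has dimension $kd^2-z$.

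The group $\mathcal X_H$ acts freely on the complement of $\mathcal O$ and preserves $r$. The image of that complement therefore has dimension at most $kd^2-1-z$. For generic $\varphi$, the point $r(\varphi)$ avoids this image and is a smooth point of $\mathcal Y$. Every competitor then lies in $\mathcal O$, and its differential maps onto $T_{r(\varphi)}\mathcal Y$. □

### 4.2 Competitors satisfy a short tensor identity

**Lemma 7 (Bounded tensor rank).** *There is a constant $N$ with the following property. For $\varphi,\psi$ as in lemma 6 and $a\in\mathcal A$, there are a projection $\pi$ of corank at most $kN$ and matrices $A_{bi},B_{bi}$ such that*

$$\pi\otimes I-\pi\psi(a)\otimes\psi(a)^{-1}=\sum_{b\in\mathcal A}\sum_{i=1}^N\Big(A_{bi}\otimes B_{bi}-A_{bi}\varphi(b)\otimes\varphi(b)^{-1}B_{bi}\Big). \tag{2}$$

*Proof.* Take $N=\lceil C\ell\rceil$. For a letter $b$, a column $x$, and a row $y$, consider the $\varphi$-cocycle equal to $xy$ at $b$ and to zero at the other letters. Its value at $w\in W$ is a sum of at most $\ell$ terms $\pm\varphi(p)xy\varphi(p)^{-1}$, with $p$ a prefix of $w$.

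By lemma 6 and (ii), it agrees on $H$ with $\lambda I+c_{b,x,y}$, where $c_{b,x,y}$ is a $\psi$-cocycle and $|c_{b,x,y}|_{\mathcal A}\le N$. Each $\lambda(w)I$ then has bounded rank, so $\lambda|_H=0$ and we may discard $\lambda$. By (i), a $\psi$-cocycle of bounded rank is determined by its restriction to $H$. Thus $c_{b,x,y}$ is unique and bilinear in $(x,y)$. Define linear maps $\Theta_b$ on $M_d(\mathbb C)$ by $\Theta_b(xy)=c_{b,x,y}(a)$.

Fix $b$ and $x$. Placing $c_{b,x,y_1},\dots,c_{b,x,y_j}$ side by side gives a cocycle into $\operatorname{Hom}(V^j,V)$. Its rank on $W$ is still at most $\ell$. By induction on $j$, its rank on $\mathcal A$ is at most $N$: adding a block raises the bound to $2N\le\varepsilon d$, and (i) restores it to $N$. Hence the images of all the matrices $\Theta_b(xy)$, with $x$ fixed, span at most $N$ dimensions.

Write $\Theta_b(Y)=\sum_iA_iYB_i$ with the $B_i$ linearly independent, and let $\mathcal S$ be the span of the $A_i$. Since $\Theta_b(xy)v=\sum_i(yB_iv)A_ix$, the span just bounded is $\mathcal Sx$. Choose $x_0$ maximizing $\dim\mathcal Sx_0$. If $A\in\mathcal S$ kills $x_0$, then $AV\subset\mathcal Sx_0$. Indeed, $Ax\notin\mathcal Sx_0$ would make $\mathcal S(x_0+tx)$ larger for small $t\ne0$.

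Let $\pi$ be a projection whose kernel is the sum of these $k$ spaces $\mathcal Sx_0$. Then $\dim\pi\mathcal S\le N$ for each $b$, so

$$\pi\Theta_b(Y)=\sum_{i\le N}A_{bi}YB_{bi}.$$

For $Y$ of rank one, the cocycles $Y-\varphi(g)Y\varphi(g)^{-1}$ and $Y-\psi(g)Y\psi(g)^{-1}$ have rank at most two and agree on $H$. Uniqueness gives

$$Y-\psi(a)Y\psi(a)^{-1}=\sum_b\Theta_b\big(Y-\varphi(b)Y\varphi(b)^{-1}\big).$$

By linearity this holds for all $Y$. Multiply by $\pi$ and identify the map $Y\mapsto AYB$ with $A\otimes B$. □

### 4.3 From rational functions to letters

Fix a sequence of dimensions $d\to\infty$ and a nonprincipal ultrafilter $\omega$. Let $K$ be the ultrapower of the field $\mathbb C$, and define the $K$-algebra

$$\mathcal R=\prod_d M_d(\mathbb C)\Big/\big\{(Z_d):\lim\nolimits_\omega \operatorname{rank}(Z_d)/d=0\big\}.$$

Fix a bi-invariant order on $F$. The Malcev–Neumann skew field $K((F))$ consists of the series $\sum_g f_g\,g$ with well-ordered support. The *free field* $\mathcal D$ is its skew subfield generated by $K[F]$.

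**Lemma 8 (Generic systems generate the free field).** *If each $\varphi_d$ is generic, then $g\mapsto(\varphi_d(g))_d$ extends to a $K$-algebra embedding $\mathcal D\to\mathcal R$.*

The proof is in section A.5.

*Proof of theorem 2: (a) implies (b) and (c).* The systems that are not identified up to scalars form a constructible set. If (b) fails, this set contains a dense open set for infinitely many $d$. Choose $\varphi_d$ in it satisfying lemmas 6 and 8, and choose competitors $\psi_d\notin\mathcal X_H\varphi_d$. Identify $\mathcal D$ with its image in $\mathcal R$. The competitors define a homomorphism $\psi:F\to\mathcal R^\times$ with $\psi(h)=h$ for $h\in H$.

**The competitor is rational.** An identity $\sum_iP_i\otimes P_i'=0$ is witnessed by a set of indices $J$ and scalars $\kappa_{ij}$ such that

$$P_i=\sum_{j\in J}\kappa_{ij}P_j\quad\text{for all }i,\qquad \sum_i\kappa_{ij}P'_i=0\quad\text{for all }j\in J.$$

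Equation (2) has boundedly many terms, so these relations pass to the ultraproduct. Thus (2) holds in $\mathcal R\otimes_K\mathcal R$, with $\pi=1$. Its right side vanishes in $\mathcal R\otimes_{\mathcal D}\mathcal R$, where we obtain $1\otimes\psi(a)=\psi(a)\otimes1$.

If $\psi(a)\notin\mathcal D$, some right $\mathcal D$-linear functional on $\mathcal R$ sends $1$ to $0$ and $\psi(a)$ to $1$. Applying it to the first factor gives $0=1$. Hence $\psi(F)\subset\mathcal D^\times$.

**The competitor is a monomial.** Introduce noncommuting variables $z_a$ that commute with $K((F))$. The Magnus homomorphism $\mathfrak m:F\to K\langle\!\langle z\rangle\!\rangle^\times$, $a\mapsto1+z_a$, is injective. Reading each coefficient of $z$ separately, define a ring homomorphism

$$\Delta:K((F))\to K((F))\langle\!\langle z\rangle\!\rangle,\qquad \Delta\Big(\sum_gf_g\,g\Big)=\sum_gf_g\,g\,\mathfrak m(g).$$

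The constant term of $\Delta f$ is $f$. The elements mapped into $\mathcal D\langle\!\langle z\rangle\!\rangle$ therefore form a skew subfield containing $K[F]$, and so containing $\mathcal D$.

We construct homomorphisms $\rho_j:F\to K\langle\!\langle z\rangle\!\rangle^\times$ with $\Delta\psi(g)=\psi(g)\rho_j(g)$ modulo terms of degree at least $j$. Start with $\rho_1=1$. Given $\rho_j$, write

$$\Delta\psi(g)\,\big(\psi(g)\rho_j(g)\big)^{-1}=1+\sum_{|\alpha|=j}c_\alpha(g)z^\alpha+\cdots.$$

Both $\Delta\psi$ and $\psi\rho_j$ are homomorphisms, so $c_\alpha(gh)=c_\alpha(g)+\psi(g)c_\alpha(h)\psi(g)^{-1}$. For $h\in H$ the left side is $\mathfrak m(h)\rho_j(h)^{-1}$, so $c_\alpha(h)\in K$.

Lift the values of $c_\alpha$ on $\mathcal A$ to obtain $\psi_d$-cocycles. Their values on $W$ are within rank $o(d)$ of scalars along $\omega$. Proposition 5(ii), applied at $\psi_d$, shows that $c_\alpha(F)\subset K$. We may therefore set $\rho_{j+1}(a)=(1+\sum_\alpha c_\alpha(a)z^\alpha)\rho_j(a)$.

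In the limit, $\Delta\psi(a)=\psi(a)\rho(a)$ with $\rho(a)\in K\langle\!\langle z\rangle\!\rangle$. Comparing coefficients gives $\mathfrak m(g)=\rho(a)$ for every $g$ in the support of $\psi(a)$. That support is therefore a single element.

**The monomial is the original letter.** We now have $\psi(g)=\chi(g)\beta(g)$, where $\chi:F\to K^\times$ is trivial on $H$ and $\beta$ is an endomorphism of $F$ fixing $H$ pointwise. The fixed subgroup of any endomorphism of $F$ has rank at most $k$ (Bestvina & Handel, 1992; Imrich & Turner, 1989). By (1), $\beta$ is the identity.

**The equality is exact.** For $\omega$-almost all $d$ we obtain $\chi_d\in\mathcal X_H$ such that $\psi_d'=\chi_d^{-1}\psi_d$ differs from $\varphi_d$ by rank at most $\varepsilon d$ on each letter. The cocycle

$$c(g)=I-\varphi_d(g)\psi_d'(g)^{-1} \tag{3}$$

vanishes on $H$. By proposition 5(i) with $\rho=\psi'_d$, it is zero. Thus $\psi_d=\chi_d\varphi_d$, a contradiction.

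This proves (b). A proper subvariety meets $\mathrm U(d)^k$ in a null set, which gives (c). □

*Proof of theorem 2: (a) implies (d).* Let $\varphi$ be generic with values in $G_d$, and let $\psi$ be a competitor in $G_d$. The restriction of $\varphi$ to the zero-sum hyperplane $V_0$ is generic in dimension $d-1$. By (b), $\psi=\chi\varphi$ on $V_0$ for some $\chi\in\mathcal X_H$.

The cocycle (3) formed from $\varphi$ and $\chi^{-1}\psi$ kills $V_0$, so it has rank at most one. It vanishes on $H$ and is therefore zero by proposition 5(i). Hence $\psi=\chi\varphi$ on $V$, and the column sums force $\chi=1$. A proper subvariety of $G_d^k$ meets the stochastic tuples in a null set. □

## 5 What forces a second solution

Suppose that $H\le M\lneq F$ and $\operatorname{rank}M\le k$. Write $r_M$ for restriction of representations to $M$. Systems in the same fiber of $r_M$ are competitors.

*Proof of theorem 2: (c) implies (a).* We show that unitary identification fails in every large dimension. Suppose it holds in dimension $d$, and put $X=\mathrm{SU}(d)^k$. Identification is invariant under multiplication by unitary characters. Hence, for almost every $\varphi\in X$, the fiber of $r_M$ in $X$ is the orbit of $\varphi$ under the finite group $\mathcal X'$ of characters with $\chi^d=1$ and $\chi|_M=1$.

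Finiteness of these fibers forces $\operatorname{rank}M=k$. A basis of $M$ then makes $r_M$ a polynomial self-map of $X$, regular almost everywhere. Since $\mathcal X'$ preserves orientation, the degree of $r_M$ is $\pm|\mathcal X'|$. The degree also equals $D^{d-1}$, where $D$ is the determinant of the exponent-sum matrix of the basis (Gerstenhaber & Rothaus, 1962). Thus $D\ne0$, and consequently $|\mathcal X'|\le|D|$. For $d\ge3$ we conclude that $\mathcal X'$ is trivial. So $r_M$ has degree $\pm1$, and almost every point is regular and alone in its fiber.

For large $d$, however, $r_M$ is not injective. Choose a proper finite-index subgroup $M_1\supset M$. Take the permutation representation on $F/M_1$, and add its determinant and trivial summands to obtain a point of $X$. Reflection in the basis vector of the coset $M_1$ commutes with $M$ but not with $F$, so conjugating by it gives a second point of the same fiber.

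Let $Z_0\ne\varnothing$ be the semialgebraic set of values with several preimages. Let $Z$ be its real Zariski closure and $Z'=r_M^{-1}(Z)$. Use homology with coefficients in $\mathbb F_2$. Having degree $\pm1$, the map $r_M$ is onto, and it is surjective, hence bijective, on $H_*(X)$. It also induces a homeomorphism $X/Z'\to X/Z$. The five lemma gives $H_*(Z')\cong H_*(Z)$.

A nonempty compact real algebraic set has nonzero homology in its top dimension (Bochnak et al., 1998, Chapter 11). Therefore $\dim Z'\le\dim Z=\dim Z_0$. It follows that some fiber over $Z_0$ is finite, with distinct points $x_1,x_2$.

Choose disjoint small balls about these points. The parity of the number of preimages in each ball is constant over regular values near $r_M(x_1)$. A regular point near $x_1$ that is alone in its fiber gives parities $(1,0)$. Such a point near $x_2$ gives $(0,1)$. This is a contradiction. □

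*Proof of theorem 2: (d) implies (a).* Assume (d). Taking the uniform distribution as origin identifies $G_{j+1}$ with the affine maps $v\mapsto Av+b$ in dimension $j$. Real pairs $(A,b)$ near $(0,0)$ are strictly positive kernels. For a representation $\pi$, let $J(\pi)$ be the restriction map from cocycles of $F$ to cocycles of $M$. On tuples,

$$r_M(A,b)=\big(r_M(A),\,J(A)b\big).$$

By (d) and the constant rank theorem, the differential of this map is generically injective for all large $j$. Hence $\operatorname{rank}M=k$, and both $J(A)$ and $J(A\otimes A^\vee)$ are generically invertible, where $\vee$ denotes the dual representation. Specializing $A'$ to the trivial representation shows that $J(A\otimes A'^\vee)$ is invertible for generic pairs $(A,A')$. The pairs $(A,\bar A)$ are Zariski dense, so $J(A\otimes\bar A^\vee)$ is invertible off a nowhere dense set.

The map $r_M$ on $\mathrm{GL}_j(\mathbb C)^k$ is thus dominant. By the preceding proof it is not generically injective, so it maps two disjoint open sets biholomorphically onto one open set. Choose $A_1\ne A_2$ in these sets, with the same image and with each $J(A_i\otimes\bar A_i^\vee)$ invertible.

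Regard $A_1,A_2$ as real systems of dimension $2j$. The complexified adjoint representation of $A_i$ is the sum of $A_i\otimes A_i^\vee$, $A_i\otimes\bar A_i^\vee$, and their conjugates. Both systems are therefore regular points of the real restriction map.

Multiplying every generator by one small positive constant preserves regularity and equality on $M$. Moving the common image slightly, we may also make both real maps $J(A_i)$ invertible. Then $(A_1,0)$ and $(A_2,0)$ are distinct regular points with the same image, and both consist of positive kernels on $2j+1$ states. The inverse function theorem gives an open set of unidentified stochastic systems, contradicting (d). □

## 6 RELATED WORK

**Identifying compositional structure.** Wiedemer et al. (2023) and Schug et al. (2024) give support conditions for compositional generalization in particular modular architectures. Rydel (2026) gives an exact criterion when composition is vector addition and the constraints are linear. The closest predecessor is Theorem 7 of Anonymous (2027), which covers every permutation system for the first two curricula of table 1. Theorem 2 covers every finite curriculum for generic systems.

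**Word maps.** Borel (1983) proved that a single nontrivial word map on a semisimple group is dominant, and Breuillard et al. (2012, Problem 2) asked which pairs of words are dominant. Puder & Parzanchevski (2015) showed that a tuple of words preserving measure on all finite groups extends to a basis. Those results concern the distribution of the labels. Theorem 2 determines when the labels can be inverted, including for overdetermined curricula.

**Ranks of overgroups.** Jaikin-Zapirain (2024) proved that the Fox Jacobian of $H$, over the free field, has rank equal to the least rank of an overgroup. This gives the leading-order dimension of the label variety. It does not distinguish $\{a^2,b^2\}$ from $\{a^2,b^2,abab\}$. Proposition 10 below is a strict form of that result. Its proof uses a polynomial filtration and stability under tensor products, as does the proof of subgroup rigidity by Wang (2026).

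**Borrowed techniques.** Comparing tangent spaces at two preimages is standard in tensor identifiability and graph rigidity (Chiantini & Ciliberto, 2002; Connelly, 2005). The maximal-rank step in lemma 7 is a form of a lemma of Amitsur (1965), and the test $1\otimes x=x\otimes1$ comes from the theory of dominions (Isbell, 1969). Section 5 adapts the use of fundamental classes by Borel (1969). Lemma 9 is a version of the cut-vertex argument of Whitehead (1936).

## 7 Limitations and Conclusion

The results assume labeled states and exact terminal operators. They concern generic systems, so they do not classify individual noiseless permutation systems. The dimension threshold comes from an ultraproduct argument and is not explicit. When (1) fails, we prove failure in every large dimension for complex and unitary systems, but only in infinitely many dimensions for stochastic systems. The polynomial-time algorithm audits the curriculum and does not compute the primitives.

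Within this scope, identification has a single obstruction. Terminal supervision determines generic primitives, and with them every unseen program, exactly when the training programs lie in no proper subgroup generated by at most $k$ macros. This can be checked before any data are collected.

## A COMPLETE PROOFS

### A.1 Facts about the free field

Let $K$ have characteristic zero, let $\Lambda$ be free on $z_1,\dots,z_m$, and let $\mathcal D\subset K((\Lambda))$ be its free field. Ranks of pencils are taken over $\mathcal D$. A square pencil $A_0+\sum_iA_iz_i$ with coefficients in $K$ is *full* if it is invertible over $\mathcal D$. We use four published facts.

**(F1)** A $K$-algebra homomorphism from $K\langle z_1,\dots,z_m\rangle$ that inverts all full pencils extends to $\mathcal D$. This is the description of the free field as a universal localization, together with linearization (Lewin, 1974; Cohn, 2006).

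**(F2)** For linear maps $A_i:E\to E'$, the rank of $\sum_iA_iz_i$ is

$$\min_{U\subset E}\Big(\dim E-\dim U+\dim\sum_iA_iU\Big)$$

(Fortin & Reutenauer, 2004). For rational coefficients it is computable in deterministic polynomial time (Garg et al., 2016).

**(F3)** An $N\times N$ pencil is full iff $\det\sum_{i\ge0}A_i\otimes Z_i\ne0$ for some $N\times N$ matrices $Z_i$ over $K$ (Derksen & Makam, 2017).

**(F4)** A matrix over $\mathbb C[\Lambda]$ of full column rank over $\mathcal D$ acts injectively on tuples from $\ell^2(\Lambda)$ (Linnell, 1993).

We also use **twisting**. For a representation $\rho:\Lambda\to\mathrm{GL}_j(K)$, the map $\sum f_g\,g\mapsto\sum f_g\,\rho(g)g$ is a ring homomorphism $K((\Lambda))\to M_j(K((\Lambda)))$. It preserves one-sided inverses. Hence, if $\sum A_iz_i$ has full row or column rank, so does $\sum(A_i\otimes\rho_i)z_i$ for any invertible matrices $\rho_i$.

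### A.2 The rank condition as subspace expansion

Folding and pruning the words of $W$ gives a finite connected labeled graph $\Gamma$ whose loops at a base point read a conjugate of $H$ (Stallings, 1983). It is *folded*: distinct edges with the same label share neither a source nor a target. The rank condition and proposition 5 are invariant under automorphisms of $F$, so we may conjugate $H$ and change basis.

If a letter is absent from $\Gamma$, then (1) fails. If all letters occur and there is one vertex, then $H=F$ and proposition 5 is immediate. Assume therefore that all letters occur and that the vertex set $\Omega$ has size $n\ge2$.

For $b\in\mathcal A^{\pm1}$, let $\Omega_b$ be the set of vertices from which $b$ can be read. Call $\Gamma$ *reduced* if, for each $b$, every function on $\Omega$ that is constant on each $\Omega_c$ with $c\neq b$ is constant. This amounts to $2k$ connectivity tests.

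**Lemma 9 (Reduction).** *If $\Gamma$ is not reduced, then in polynomial time one can either certify that (1) fails or find an automorphic image of $H$ whose graph has fewer vertices.*

*Proof.* Take $b$ and a nonconstant function violating the definition. Choose a level set $\Sigma$ disjoint from $\Omega_{b^{-1}}$. Each $\Omega_c$ with $c\ne b$ lies inside or outside $\Sigma$.

If $\Omega_b$ also misses $\Sigma$, collapse $\Sigma$ and its complement to two vertices and merge equally labeled edges. The result has $k$ edges and defines an overgroup of rank $k-1$.

Otherwise replace the label $c$ of every edge $u\to v$ by $b^{-[u\in\Sigma]}\,c\,b^{[v\in\Sigma]}$. This only conjugates the loop labels. For $c\ne b^{\pm1}$ the new label depends on $c$ alone, and these labels together with $b$ form a basis. The $b$-edges leaving $\Sigma$ receive the trivial label, and the other $b$-edges keep theirs. Contract the trivially labeled edges, then fold and prune in the new basis. □

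Assume from now on that $\Gamma$ is reduced. Let $\Gamma_a$ be its set of $a$-edges, and put

$$E=\mathbb C^\Omega/\text{constants},\qquad E_a=\mathbb C^{\Gamma_a}/\text{constants},\qquad E'=\bigoplus_aE_a.$$

Let $s_a,t_a:E\to E_a$ pull functions back along sources and targets. Since $\Gamma$ is reduced, every nonzero element of $E$ has nonzero image under at least two of these $2k$ maps. For a subspace $U\subset E$, define

$$e(U)=\sum_a\dim(s_aU+t_aU)-\dim U.$$

**Proposition 10 (Strict expansion).** *The rank condition holds iff $e(U)\ge1$ for every nonzero $U\subset E$.*

*Proof.* Suppose $H\le M\lneq F$ with $\operatorname{rank}M\le k$. The image $\Gamma'$ of $\Gamma$ in the Schreier graph of $M$ has rank at most $k$. It contains every letter, so it has at least two vertices. The functions pulled back from $\Gamma'$ give a nonzero $U$ with $e(U)\le\operatorname{rank}\Gamma'-k\le0$.

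Conversely, let $U\ne0$ have minimal dimension subject to $e(U)\le0$. We first show that $s_aU=t_aU$. If $s_aU\not\subset t_aU$, choose a hyperplane of $s_aU+t_aU$ containing $t_aU$. Its preimage $U'\subset U$ under $s_a$ has codimension one, and $e(U')\le e(U)$. Minimality gives $U'=0$. Then $U$ is a line, and $e(U)\le0$ forces $s_a$ to be the only one of the $2k$ maps that does not kill it. This contradicts reducedness. The other inclusion is symmetric. Write $U_a=s_aU=t_aU$.

Introduce variables $x_a,y_a$. By (F2) and minimality, the pencil $(s_ax_a-t_ay_a)_a$ from $U$ to $\bigoplus_aU_a$ has rank $\dim U+e(U)$, which is full row rank. Since $s_a$ and $t_a$ are both onto $U_a$, we can choose $\rho_a\in\mathrm{GL}(U)$ with $t_a=s_a\rho_a$. Twist $y_a$ by $\rho_a^{\otimes(j-1)}$ and $x_a$ by the identity, then compose with the surjections $1\otimes s_a^{\otimes(j-1)}$. It follows that

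$$\big(s_a^{\otimes j}x_a-t_a^{\otimes j}y_a\big)_a:\ U^{\otimes j}\to\bigoplus_aU_a^{\otimes j}$$

has full row rank for every $j\ge1$.

Let $B^j\subset\mathbb C^\Omega$ be the space of polynomials of degree at most $j$ in functions representing elements of $U$. Define $B_a^j\subset\mathbb C^{\Gamma_a}$ from $U_a$ in the same way. Multiplication maps $U^{\otimes j}$ onto $B^j/B^{j-1}$ and $U_a^{\otimes j}$ onto $B_a^j/B_a^{j-1}$, compatibly with $s_a$ and $t_a$. Full row rank passes to these quotients, so

$$\sum_a\dim B_a^j/B_a^{j-1}\le\dim B^j/B^{j-1}. \tag{4}$$

Identify vertices that $U$ does not separate, and $a$-edges that $U_a$ does not separate. Two $a$-edges are identified iff their sources are, iff their targets are. The quotient $\Gamma'$ is therefore folded. Its vertex set $\Omega'$ has at least two elements, so it defines a proper overgroup of $H$. For large $j$, the spaces $B^j$ and $B_a^j$ consist of all functions on $\Omega'$ and $\Gamma'_a$. Summing (4) gives $\sum_a(|\Gamma'_a|-1)\le|\Omega'|-1$. This says that the overgroup has rank at most $k$. □

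*Proof of theorem 3.* Apply lemma 9 until the answer is known or the graph is reduced. This takes at most $n$ rounds. Since $\dim E=n-1$, strict expansion is equivalent to

$$\dim\sum_AAU\ge\frac n{n-1}\dim U\quad\text{for all }U, \tag{5}$$

where $A$ ranges over the $2k$ maps $s_a,t_a:E\to E'$.

Form the pencil $\sum_{A,i,j}(A\otimes e_{ij})z_{Aij}$ from $E\otimes\mathbb C^n$ to $E'\otimes\mathbb C^{n-1}$, where the $e_{ij}$ are matrix units. Given a subspace of its domain, let $U$ be minimal such that $U\otimes\mathbb C^n$ contains it. The coefficients together map that subspace onto $(\sum_AAU)\otimes\mathbb C^{n-1}$. By (F2), condition (5) holds iff this pencil has full column rank, and that can be tested in polynomial time. □

**Corollary 11 (Two forms of redundancy).** *Assume (1).*

*(i) For any invertible operators $\rho_a$ on $\mathbb C^j$ and any $U\subset E\otimes\mathbb C^j$,*

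$$\sum_a\dim\big((s_a\otimes1)U+(t_a\otimes\rho_a)U\big)\ge\frac n{n-1}\dim U.$$

*(ii) The operator $(s_b\otimes1-t_b\otimes b)_b:E\otimes\ell^2(F)\to E'\otimes\ell^2(F)$ is injective, and remains so after one $E_a$ is divided by a line.*

*Proof.* For (i), twist the pencil in the preceding proof. The equivalence between its full column rank and (5) holds for any family of maps.

For (ii), dividing by a line lowers $e(U)$ by at most one. Thus $(s_bx_b-t_by_b)_b$ retains full column rank, and it is injective by (F4). Multiply its $b$th block on the left by $x_b^{-1}$, and restrict to the copy of $F$ freely generated by the elements $x_b^{-1}y_b$. □

### A.3 Cocycles of small rank

Assume (1) in this subsection and the next. For a tensor $X\in E\otimes\operatorname{Hom}(V',V)$, let $\operatorname{col}X\subset V$ be the span of the images of its components, and put $\operatorname{rk}X=\dim\operatorname{col}X$. Use the same notation with $E_a$ or $E'$ in place of $E$. Define

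$$(\partial X)_a=s_aX-a\cdot(t_aX).$$

For each vertex $v$, choose the label $p_v$ of a path from the base point to $v$, with $p_v=1$ at the base point. A cocycle $c$ defines such a tensor by $X_v=p_v^{-1}\cdot c(p_v)$. For an $a$-edge $u\to v$, the element $h=p_uap_v^{-1}$ lies in $H$, and $c(p_ua)=c(hp_v)$ gives

$$X_u-a\cdot X_v=p_u^{-1}\cdot c(h)-c(a). \tag{6}$$

The last term is constant on $\Gamma_a$, so it vanishes in $E_a$. Each $h$ is a fixed word in $W$. Consequently

$$\operatorname{rk}X=O(|c|_{\mathcal A}),\qquad \operatorname{rk}\partial X=O(|c|_W),\qquad |c|_{\mathcal A}=O(\operatorname{rk}X+|c|_W). \tag{7}$$

**Lemma 12 (Small subspaces overlap little).** *Let $d\ge4$ and let $\varphi$ be generic in $\mathrm{GL}_d(\mathbb C)$ or in $G_d$. Every subspace $S\subset V$ of dimension $q\le d/2$ satisfies*

$$\sum_a\dim(S\cap\varphi(a)S)\le q+kq^2/d.$$

*Proof.* Count tuples $(\varphi,S,(S_a))$ with $S_a\subset S$, $\dim S_a=q_a$, and $\varphi(a)S_a\subset S$. Put $D=d-q$, except that $D=d-1-q$ when the group is $G_d$ and $S\subset V_0$. The subspaces depend on $qD+\sum_aq_a(q-q_a)$ parameters. They impose $D\sum_aq_a$ independent linear conditions on $\varphi$. Such tuples can exist for generic $\varphi$ only if

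$$\Big(\sum_aq_a-q\Big)D\le\sum_aq_a(q-q_a)\le kq^2/4.$$

Since $D\ge d/4$, the claim follows. □

*Proof of proposition 5(i).* Put $S=\operatorname{col}X$, $q=\dim S$, and $L=\operatorname{rk}\partial X$. By (7), a small enough $\varepsilon$ ensures that $q\le d/(2kn)$.

The space $U=\{yX:y\in V^*\}\subset E\otimes V'^*$ has dimension $q$. Apply corollary 11(i) with the dual representation of $\rho$. The $a$th summand is spanned by the rows of $s_aX$ and of $a\cdot(t_aX)$, so its dimension is at most $\operatorname{rk}(s_aX)+L$. Also,

$$\operatorname{col}(s_aX)\subset S\cap\big(\varphi(a)S+\operatorname{col}\partial X\big).$$

Together with lemma 12, this gives

$$\frac n{n-1}\,q\le\sum_a\big(\dim(S\cap\varphi(a)S)+2L\big)\le q+\frac q{2n}+2kL.$$

Hence $q\le4knL$, and (7) completes the proof. □

### A.4 Excluding cocycles of large rank

Now take $\rho=\varphi$. Call a tensor *scalar* if all its components are scalar matrices. It is *within $L$ of a scalar* if subtracting some scalar tensor leaves $\operatorname{rk}\le L$.

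Let $\varphi_d$ be unitary systems with $\operatorname{tr}\varphi_d(g)/d\to0$ for every $g\ne1$. Let $Q_d$ be the orthogonal projection onto $(\operatorname{im}\partial)^\perp\subset E'\otimes M_d(\mathbb C)$. For $T\in E_a\otimes M_d(\mathbb C)$, write $\mathcal C_T(Y)=TY-YT$.

**Lemma 13 (Commutators detect nonscalar tensors).** *Suppose that $T_d\in E_a\otimes M_d(\mathbb C)$ and $\operatorname{rank}(Q_d\mathcal C_{T_d})=o(d^2)$. For every nonprincipal ultrafilter $\omega$ and every $\eta>0$, the tensor $T_d$ is within $\eta d$ of a scalar for $\omega$-almost all $d$.*

*Proof.* **The limiting projection.** Let $(\mathcal M,\tau)$ be the tracial ultraproduct of the matrix algebras, and put $u_g=(\varphi_d(g))_d$. The $u_g$ are orthonormal. As before, write $A\otimes B$ for the operator $Y\mapsto AYB$. The tracial ultraproduct of the algebras $\operatorname{End}(M_d)$ contains $\mathcal M\,\bar\otimes\,\mathcal M^{\mathrm{op}}$, in which the elements $u_g\otimes u_g^{-1}$ generate the group von Neumann algebra of $F$.

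The limit of $\partial$ is the injective operator of corollary 11(ii). The complement $Q$ of its range projection therefore has trace $\dim E'-\dim E$. The class of $(Q_d)$ annihilates $\partial$ and has at least this trace, so it equals $Q$. Thus

$$Q=\sum_gQ_g\,(u_g\otimes u_g^{-1}),\qquad Q_g\in\operatorname{End}(E'),\qquad \kappa^2:=\sum_g\|Q_g\|^2<\infty.$$

For $0\ne\xi\in E_a$, adjoining the column $\xi$ to $\partial$ preserves injectivity, by corollary 11(ii). It therefore increases the trace of the range projection, and $\langle Q_1\xi,\xi\rangle=\|Q\xi\|_2^2>0$. Choose $\gamma>0$ with $\langle Q_1\xi,\xi\rangle\ge4\gamma^2\|\xi\|^2$ on $E_a$.

For $Z\in E_a\otimes\mathcal M$ and a projection $p\in\mathcal M$,

$$\|Q(Z\otimes p)\|_2^2=\sum_g\tau(Z^*Q_gu_gZ)\,\tau(pu_g^{-1}).$$

For $p=1$ this is at least $4\gamma^2\|Z\|_2^2$. In general it is at most $\kappa\,\tau(p)^{1/2}\|Z\|_2^2$, by the Cauchy–Schwarz and Bessel inequalities. Decrease $\eta$ so that $\eta<1$ and $\kappa\sqrt\eta\le\gamma^2$. The triangle inequality gives

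$$\|Q(Z\otimes p)\|_2\ge\gamma\|Z\|_2\qquad\text{whenever }\tau(1-p)\le\eta. \tag{8}$$

**Normalization.** Suppose the conclusion fails. View $T=T_d$ as an operator $V\to E_a\otimes V$. Minimize the operator norm $\|p(T-\mu)\|$ over scalar tensors $\mu$ and orthogonal projections $p$ on $V$ of corank at most $\eta d$. The minimum is attained, and it is positive for $\omega$-almost all $d$. Translating and rescaling $T$ preserves the hypothesis. We may thus assume that the minimum equals one and is attained by $\|pT\|$.

**A square-integrable limit.** Put $|T|=(T^*T)^{1/2}$ and $f_t=\min(1,t/|T|)$, so that $\|Tf_t\|\le t$. The operators

$$Q_d\,\mathcal C_T\,(f_t\otimes p)=Q_d\,(Tf_t\otimes p-f_t\otimes pT)$$

are bounded and have rank $o(d^2)$, so they vanish in the ultraproduct. By (8), $\|Tf_t\|_2\le1/\gamma$ in the limit, for every $t$.

Let $\nu$ be the limiting spectral distribution of $|T|$ on $[0,\infty]$. We have shown that $\int\min(x,t)^2\,d\nu\le\gamma^{-2}$ for all $t$. Hence $\nu$ has a finite second moment, and $t^2\nu[t,\infty]\to0$. The classes of $Tf_t$ therefore converge in $L^2$, as $t\to\infty$, to some $T^\infty\in E_a\otimes L^2(\mathcal M)$.

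The limiting value of $\operatorname{rk}(T-Tf_t)/d$ is $O(\nu[t,\infty])$. Consequently $Q_d\mathcal C_{Tf_t}$ has norm $O(t)$ and limiting normalized rank $O(\nu[t,\infty])$. Its limiting $L^2$ norm tends to zero as $t\to\infty$. We obtain $Q(T^\infty\otimes1)=Q(1\otimes T^\infty)$, that is,

$$\sum_gQ_gu_gT^\infty\otimes u_g^{-1}=\sum_gu_g\otimes Q_gT^\infty u_g^{-1}. \tag{9}$$

Both sides are convergent orthogonal series.

**The limit is scalar.** Apply $\tau$ to the second factor of (9). Since $Q_1$ is injective on $E_a$, this shows that $T^\infty=\sum_h\xi_hu_h$ with $\xi_h\in E_a$. The coefficient of $u_{gh}\otimes u_g^{-1}$ in (9) now gives $Q_g\xi_h=Q_{gh}\xi_h$. For $h\ne1$, it follows that $Q_1\xi_h=Q_{h^j}\xi_h\to0$ as $j\to\infty$, so $\xi_h=0$.

Thus $T^\infty$ is a scalar $\mu$. Take $t$ large and remove the singular values of $Tf_t-\mu$ that exceed $1/2$. For $\omega$-almost all $d$, this writes $T-\mu$ as a tensor of norm at most $1/2$ plus a tensor with $\operatorname{rk}\le\eta d$. Projecting away the column space of the latter contradicts the normalization. □

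*Proof of proposition 5(ii).* We claim that for each $\delta>0$ there is $\varepsilon'>0$ with the following property, for large $d$ and generic $\varphi$: if $\partial X$ is within $\varepsilon'd$ of a scalar, then $X$ is within $\delta d$ of a scalar.

Otherwise there are dimensions $d\to\infty$ and numbers $L_d=o(d)$ for which the constructible set

$$\big\{(\varphi,X,\mu,Z):\ \partial X=\mu+Z,\ \ \mu\text{ scalar},\ \ \operatorname{rk}Z\le L_d,\ \ X\text{ not within }\delta d\text{ of a scalar}\big\}$$

dominates the space of systems. Choose a smooth dominating stratum on which $\operatorname{rk}Z$ is constant. By generic smoothness, over each generic $\varphi$ there is a point of the stratum where the projection is a submersion. Haar-random unitary systems are almost surely generic, and their normalized traces on nontrivial words tend to zero (Voiculescu, 1991). We may therefore choose such points over a sequence $\varphi_d$ as in lemma 13.

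Put $T_a=a\cdot(t_aX)$. Every variation $\dot\varphi(a)=Y\varphi(a)$, with the other letters fixed, lifts to the stratum. Differentiating its equation gives

$$\partial\dot X+\mathcal C_{T_a}(Y)=\dot\mu+\dot Z.$$

The tangent space at $Z$ to the tensors of the same rank has dimension $O(dL_d)$. So the right side lies in a space of dimension $o(d^2)$ that does not depend on $Y$. Hence $\operatorname{rank}(Q_d\mathcal C_{T_a})=o(d^2)$.

By lemma 13, each $T_a$ is within $o(d)$ of a scalar along $\omega$. The same then holds for $t_aX$ and for $s_aX=T_a+(\partial X)_a$. The maps $s_a,t_a$ are jointly injective, so it holds for $X$. This contradiction proves the claim.

Now let $c$ be as in (ii). By (6), its tensor has $\partial X$ within $O(L)$ of a scalar. For small $\varepsilon$, the claim and (6) give $c=\lambda I+c'$ with $|c'|_{\mathcal A}=O((\delta+\varepsilon)d)$. Choose $\delta$, and then $\varepsilon$, so small that part (i), with its original threshold, applies to $c'$ and $\ell|c'|_{\mathcal A}+L<d$.

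Each $c'(w)$ is a scalar matrix plus a matrix of rank at most $L$. That scalar matrix has rank less than $d$, so it is zero. Thus $|c'|_W\le L$, and part (i) gives $|c'|_{\mathcal A}\le CL$. □

### A.5 Generic systems and the free field

*Proof of lemma 8.* Fix a full complex pencil $P=A_0+\sum_aA_aa$ of size $N\le d$, and an integer $j$. Consider the closed cone of tuples $(Z_0,(Z_a))$ of $d\times d$ matrices for which

$$A_0\otimes Z_0+\sum_aA_a\otimes Z_a$$

has corank greater than $jN^2$.

Intersect this cone with the linear space of block-diagonal tuples having $\lfloor d/N\rfloor$ blocks of size $N$ and one remainder block. Each block contributes corank at most $N^2$, so at least $j$ of the size-$N$ blocks must give singular matrices. By (F3), these are nontrivial conditions in disjoint sets of variables. The intersection thus has codimension at least $j$ in the linear space. Every component of the cone contains zero, so the cone itself has codimension at least $j$.

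Substituting $Z_a=Z_0\varphi(a)$ with $Z_0$ invertible shows that the systems with $\operatorname{corank}P(\varphi)>jN^2$ have codimension at least $j$. Pencils of size $N$ depend on $(k+1)N^2$ parameters. Take $j=(k+1)N^2+1$. Then, for generic $\varphi$, *every* full pencil of size $N\le d$ has corank at most $jN^2$ at $\varphi$.

By (F3), a full pencil over the ultrapower $K$ is represented by full complex pencils for $\omega$-almost all $d$. Its evaluations at $\varphi_d$ have bounded corank, so it is invertible over $\mathcal R$. By (F1), evaluation extends to $\mathcal D$. The extension is injective because $\mathcal D$ is a skew field and $\mathcal R\ne0$. □
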